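# On the Collapse of Adversarial Training: A Critical Width, and How Smoothing the Attack Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training sometimes returns a constant predictor on a task that the same network can solve robustly. We prove that the non-smoothness of the adversarial loss can cause this failure, and we determine at which widths it does. We train both layers of a two-layer network on Gaussian linear data in dimension $d$, under an $\mathcal L_p$ attack of strength $\epsilon$, from a random first layer and a zero output layer. For ReLU, softplus, GELU and related activations, there is an all-or-nothing transition at width $\epsilon^2d^{2-2/p}$, up to logarithms. Below it, stochastic gradient descent with decaying steps never improves on the null model, although two hidden nodes can represent the best robust linear predictor. Above it, the same algorithm reaches the risk of that predictor. The critical width is $\epsilon^2d$ for $\mathcal L_2$ attacks and $\epsilon^2d^2$ for $\mathcal L_\infty$ attacks. For smooth leaky activations, an arbitrarily small smoothing of the attack removes the transition. Training then succeeds at every width in polynomially many steps, up to an error proportional to the nonlinearity of the activation. Finally, for networks of any depth with a narrow saturating first layer, we prove a stretched-exponential lower bound on $\mathcal L_\infty$ training time that also covers large learning rates.

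## 1 INTRODUCTION

Neural networks can be misled by small changes of their input (Szegedy et al., 2014), and adversarial training is the standard defense. It is also difficult to run. Madry et al. (2018) observed that small networks which learn well from clean data may become constant predictors when trained against a strong attack. Liu et al. (2020) found that strong attacks make it hard to leave the neighborhood of the initialization.

Xing, Song and Cheng (2021) drew attention to a possible cause: the adversarial loss is not differentiable at the null model, even when the model and the loss are smooth. They proposed a smoothed *surrogate attack*, reported gains on CIFAR-10, and argued that $\mathcal L_\infty$ attacks are harder to train against than $\mathcal L_2$ attacks. Their theorems concern linear models and networks that stay close to linear ones. That problem is convex, so a kink cannot trap the algorithm at a bad solution. We ask what the kink does when the network has to learn its features.

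Consider the network and the adversarial risk
$$
f_\omega(x)=\sum_{j=1}^h a_j\phi(w_j^\top x),\qquad R(\omega)=\mathbb E\max_{\|\delta\|_p\le\epsilon}\big(f_\omega(x+\delta)-y\big)^2 ,
$$
where $\omega=(a,W)$ and $W$ has rows $w_j$. For $\xi\in[0,1]$, define the attack
$$
A_\xi(\omega,x,y)\in\operatorname*{argmax}_{\|\delta\|_p\le\epsilon}\Big\{\big(f_\omega(x+\delta)-y\big)^2-\xi\|\delta\|_p^2/\epsilon^2\Big\},\tag{1}
$$
with any measurable rule for ties. We call it *exact* if $\xi=0$ and *surrogate* if $\xi>0$. The expected maximum in (1) is denoted $R_\xi(\omega)$, so $R-\xi\le R_\xi\le R$.

> **Algorithm 1 (Adversarial training).** Draw the rows of $W^0$ independently from $N(0,I_d/d)$ and choose $a^0$ with $\|a^0\|\le1$. For $t=0,1,\dots$:
> 1. Draw a fresh sample $(x,y)$ and put $\tilde x=x+A_\xi(\omega^t,x,y)$.
> 2. With $\tilde x$ fixed, compute $g^t=\nabla_\omega(f_\omega(\tilde x)-y)^2$ at $\omega^t$.
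> 3. Set $\omega^{t+1}=\omega^t-\eta_tg^t$, then project $a^{t+1}$ onto the unit ball.

At a kink of $\phi$, any value of $\phi'$ bounded by the Lipschitz constant may be used. Unless stated otherwise,
$$
a^0=0,\qquad \eta_t=\eta\,(t+1)^{-2/3},\qquad 0<\eta\le c/(d+h).\tag{2}
$$

Three lines of work are related to ours. The first studies minimizers of the adversarial loss for linear models (Javanmard et al., 2020; Dohmatob and Scetbon, 2023) and for frozen random features (Hassani and Javanmard, 2024). The second proves that adversarial training converges, for very wide networks (Gao et al., 2019; Zhang et al., 2020; Li and Telgarsky, 2023), with a fixed output layer (Mianjy and Arora, 2023), or after standard training has found the features (Allen-Zhu and Li, 2021; Mousavi-Hosseini et al., 2025). The last paper also observes experimentally that training all layers adversarially can miss the relevant directions. The third line explains the need for large networks by what small ones cannot represent (Bubeck and Sellke, 2021). In our setting two nodes are enough for representation, and the obstacle is optimization.

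Our contributions are as follows.

First, we locate the critical width of training with the exact attack (Section 2). Below it, the random initialization lies in a region of spurious, non-differentiable local minima. Above it, training succeeds. To our knowledge, no matching necessary and sufficient widths were known for adversarial training of both layers.

Second, we show that the surrogate attack succeeds at every width (Section 3). With the same network, initialization and learning rates, the exact attack can fail forever while the surrogate attack succeeds in polynomial time.

Third, we make the difficulty of $\mathcal L_\infty$ training precise (Section 4).

Throughout, the data follow
$$
y=\theta_0^\top x+\sigma z,\qquad x\sim N(0,I_d),\quad z\sim N(0,1),\quad \|\theta_0\|=1,
$$
with $z$ independent of $x$ and $\sigma\ge0$ fixed. Unmarked norms are Euclidean. The null model has risk $v^2=1+\sigma^2$. We take $2\le p\le\infty$, with conjugate exponent $q$, and $\epsilon\le1$. The best linear adversarial risk is
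$$
R^*=\min_\theta\mathbb E\big(|y-\theta^\top x|+\epsilon\|\theta\|_q\big)^2,
$$
attained at $\theta^*$. Put
$$
D=\epsilon d^{1/2-1/p},\qquad h^*=dD^2=\epsilon^2d^{2-2/p}.
$$
Thus $D$ is the largest Euclidean length of an attack. We assume $D\ge D_0$ for a constant $D_0>0$, which holds for every fixed $\epsilon$. Limits are taken as $d\to\infty$. The quantities $p,\epsilon,\theta_0,h$ may depend on $d$, with $h$ at most polynomial in $d$. Constants $c,C$ depend only on $(\phi,\sigma,D_0)$.

The activation satisfies:

**(A1)** $\phi(t)=t+\psi(t)$, where $\psi\not\equiv0$ is even, Lipschitz, nondecreasing on $[0,\infty)$, and $\psi(0)=0$.

Up to a scale factor, this includes ReLU, leaky ReLU, GELU, SiLU and centered softplus. Since $\phi(t)-\phi(-t)=2t$, two nodes represent any linear function.

## 2 TRAINING WITH THE EXACT ATTACK

### 2.1 Networks below the critical width

We begin with the landscape near the initialization.

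**Proposition 1.** *With probability tending to 1,*
$$
\sqrt{R(a,W)}\ \ge\ v+\gamma\|a\|\qquad\text{for all }a\in\mathbb R^h\text{ and all }\|W-W^0\|_F\le\varrho,\tag{3}
$$
*in each of the following cases:*

1. *$h/d\to0$, with $\gamma=cD$ and $\varrho=c$;*
2. *$h\log^4d/h^*\to0$, with $\gamma$ and $\varrho$ constant multiples of $\epsilon/\sqrt{\log d}$.*

Since $R(0,W)=v^2$, every point $(0,W)$ with $\|W-W^0\|_F<\varrho$ is a local minimum at which $R$ is not differentiable. For a linear model, the null predictor is a local minimum only when it is globally optimal. Here $R^*$ may be close to zero.

The proof constructs an attack that cancels the correlation between the label and every hidden node at once. When $h\ll d$, a label-dependent shift of the input is enough. When $h>d$, a shift has too few degrees of freedom. The attack instead changes the *covariance* of the input according to the sign of the label. This supplies order $d^2$ degrees of freedom, and the nonlinearity turns each change of variance into a change of mean.

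**Theorem 2.** *In either case of Proposition 1, run Algorithm 1 with $\xi=0$ under (2). With probability tending to 1,*
$$
R(\omega^t)\ge v^2\ \text{ for every }t\ge0,\qquad\text{and}\qquad a^t\to0 .
$$
*More generally, take any fixed $a^0$ and any deterministic steps $\eta_t\le c/(d+h)$, and put $Q=\|a^0\|^2+(d+h)\sum_t\eta_t^2$. The probability that some iterate has risk below $v^2$ is at most $CDQ/(\gamma\varrho)+o(1)$.*

The proofs are in Appendix B. The algorithm sees unlimited fresh data, so the failure is not overfitting. Smoothing the activation, as in Xie et al. (2020), does not prevent it.

**Remark 1.** The output layer need not start at exactly zero. In case 1 the bound is $CQ+o(1)$. It therefore covers the usual scaling $a_j^0=\pm\alpha/\sqrt h$, with escape probability at most $C\alpha^2+o(1)$. In case 2 with fixed $\epsilon$, it covers $\|a^0\|^2=o(1/(D\log d))$.

### 2.2 Networks above the critical width

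**Theorem 3.** *Suppose $h/h^*\to\infty$. Run Algorithm 1 with $\xi=0$ under (2), and let $\eta T^{1/3}h/d\to\infty$. Then for every fixed $\zeta>0$, with probability tending to 1,*
$$
\min_{t\le T}R(\omega^t)\le R^*+\zeta .
$$

The proof is in Appendix C. With $\eta=c/(d+h)$, it is enough that $T/d^3\to\infty$.

In both theorems, the first layer moves by at most a constant in Frobenius norm over the period considered. The outcome is decided by whether the random features already contain a useful robust predictor.

## 3 IMPROVING ADVERSARIAL TRAINING USING A SURROGATE ATTACK

For a linear model with input gradient $u$ of the loss, the $\mathcal L_2$ surrogate of Xing et al. (2021) is $\epsilon u/\sqrt{\|u\|^2+\xi^2}$. It maximizes $u^\top\delta+\xi\sqrt{\epsilon^2-\|\delta\|^2}$, so it is an attack with a penalty that is quadratic near zero. Definition (1) carries this principle to nonlinear networks. Sinha et al. (2018) use a quadratic penalty large enough to make the inner problem concave. Ours can be arbitrarily small.

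In this section we also assume:

**(A2)** $\psi$ is twice continuously differentiable, $|\psi'|\le\kappa<1$, and both $\psi''(t)$ and $t\psi'(t)-\psi(t)$ are bounded.

An example is the leaky softplus $\phi(t)=t+\kappa\log\cosh t$. Define
$$
R^*_\kappa=\min_\theta\mathbb E\big(|y-\theta^\top x|+\kappa|\theta^\top x|+(1+\kappa)\epsilon\|\theta\|_q\big)^2 .
$$
Comparison with $\theta=0$ shows that the minimizers for $R^*$ and $R^*_\kappa$ satisfy $\|\theta\|\le2$ and $\epsilon\|\theta\|_q\le1$. Hence
$$
\sqrt{R^*_\kappa}\le\sqrt{R^*}+3\kappa .
$$

For a function $F$, write $|\nabla F|(\omega)=\limsup_{\omega'\to\omega}(F(\omega)-F(\omega'))_+/\|\omega-\omega'\|$, where $\omega'$ is restricted to $\|a'\|\le1$.

**Proposition 4.** *For every $\xi\in[0,1]$, every width, and every $\omega$ with $\|a\|\le1$,*
$$
|\nabla R_\xi|(\omega)\ \ge\ \tfrac13\|a\|\,\big(R_\xi(\omega)-R^*_\kappa\big).
$$

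So every local minimum with value above $R^*_\kappa$ has $a=0$. Near such a point, the exact attack charges a cost of order $\|a\|$, which can exceed the gain from weakly informative features. The surrogate attack charges a cost of order $\|a\|^2$, which cannot.

**Theorem 5.** *Assume (A1) and (A2). There is an absolute constant $k$ with the following property. Let $h\ge1$, let $\xi,\zeta\in(0,1]$, and put $P=dh/(\xi\zeta)$. Run Algorithm 1 under (2), with $\eta\le P^{-k}$ and $T\ge(P^k/\eta)^3$. Then with probability tending to 1,*
$$
\min_{t\le T}R(\omega^t)\le R^*_\kappa+\xi+\zeta .
$$

The proofs are in Appendix D. The conclusion concerns the population risk under the *exact* attack. For $\eta=P^{-k}$, polynomially many steps and samples suffice.

**Example 1.** Let $y=x_1$, $p=\infty$, $\epsilon=0.1$, and $\phi(t)=t+0.1\log\cosh t$. Then $v^2=1$ and $R^*_\kappa\le0.21^2<0.045$. Take any width $1\le h\le d^{1.99}$ and the learning rates of Theorem 5 with $\xi=\zeta=0.001$. With probability tending to 1, the exact attack keeps the adversarial risk at least 1 forever, while the surrogate attack brings it below $0.05$. The two objectives differ by at most $0.001$ everywhere.

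## 4 $\mathcal L_\infty$ ADVERSARIAL TRAINING

**More nodes.** For $y=x_1+\sigma z$ and fixed $\epsilon$, the best robust linear predictor and its risk are the same for every $p$. By Theorems 2 and 3, reaching that risk takes width about $d$ under $\mathcal L_2$ attack and about $d^2$ under $\mathcal L_\infty$ attack, whenever $R^*<v^2$.

**More iterations.** Theorem 2 limits $\sum_t\eta_t^2$. For a saturating first layer there is a second obstruction, which large learning rates do not remove.

Consider $f(x)=H(\tanh(Wx))$, where $W$ has $h$ rows and $W^0$ is as in Algorithm 1. The function $H:[-1,1]^h\to\mathbb R$ represents all later layers and may change arbitrarily during training. We only require that $H$ is twice continuously differentiable, with value, gradient norm and Hessian norm at most $\Gamma$, where $\Gamma\ge1$. Each step subtracts from $W$ the exact-attack gradient, multiplied by $\eta_t\ge0$ and averaged over any subset of $n$ training samples.

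**Theorem 6.** *Let $M=D/\sqrt h$ and suppose $M/\log d\to\infty$. If $\Gamma$, $n$ and $\sum_{t<T}\eta_t$ are all at most $e^{M/20}$, then with probability tending to 1, every iterate up to time $T$ has adversarial risk at least $v^2-o(1)$.*

The proof is in Appendix E. Under $\mathcal L_\infty$ attack, $M=\epsilon\sqrt{d/h}$. Polynomially bounded learning rates therefore need $\exp(\Omega(\epsilon\sqrt{d/h}))$ iterations, although the single node $d\tanh(\theta^{*\top}x/d)$ has risk $R^*+o(1)$. Under $\mathcal L_2$ attack, $M\le1$ and this obstruction does not arise.

## 5 CONCLUSION AND FUTURE WORKS

The kink of the adversarial loss at the null model can decide whether a network learns anything. With the exact attack it creates a critical width $\epsilon^2d^{2-2/p}$. For smooth leaky activations, a small quadratic penalty on the attack removes that requirement.

Several questions remain. For a constant learning rate, Theorem 2 only covers a finite period, and oscillation around the kink may eventually act as a form of smoothing. Theorem 5 does not cover ReLU or the networks of Theorem 6, and we have not optimized its exponent. All results treat the inner maximization as an oracle. Finally, it would be useful to determine the critical width for nonlinear targets and anisotropic inputs.

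---

Appendix A collects common estimates. Appendices B and C treat the exact attack, Appendix D the surrogate attack, and Appendix E saturating networks.

## A Basic estimates

Every admissible attack satisfies $\|\delta\|\le D\le\sqrt d$. With probability tending to 1,
$$
\|W^0\|_F^2\le2h,\qquad \|W^0\|_{op}\le2+\sqrt{h/d}.
$$
Gordon's inequality (1985) gives $\mathbb E\min_{\|b\|=1}\|W^{0\top}b\|_1\ge\sqrt{2d/\pi}-\sqrt h$. This minimum is a 1-Lipschitz function of the standard Gaussian matrix $\sqrt dW^0$. So if $h/d\to0$, it is at least $\frac34\sqrt d$ with probability tending to 1. Since $\|\cdot\|_q\ge d^{-1/p}\|\cdot\|_1$, in that case
$$
\epsilon\|W^\top b\|_q\ge\tfrac12D\|b\|\qquad\text{for all }b\text{ and all }\|W-W^0\|_F\le\tfrac14 .\tag{4}
$$
We condition on these events when studying the iterates.

Write $r=f_\omega(\tilde x)-y$. Let $g=(g_a,g_W)$ be the gradient in Algorithm 1 and $\bar g$ its mean given $\omega$. For $\|a\|\le1$,
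$$
|r|\le|y|+C\|W\|_{op}\|\tilde x\|,\qquad \|g\|\le C|r|(1+\|W\|_{op})\|\tilde x\|.\tag{5}
$$
With the attack fixed, the loss is convex in $a$. Thus $R_\xi$ is convex in $a$, and
$$
R_\xi(a',W)\ge R_\xi(a,W)+\langle\bar g_a,a'-a\rangle.\tag{6}
$$
We also have
$$
\|\bar g_W\|_F\le CD\|a\|\sqrt{R(\omega)},\qquad \Big|\sqrt{R(a,W)}-\sqrt{R(a,W')}\Big|\le CD\|a\|\|W-W'\|_F.\tag{7}
$$
For the first bound, row $j$ of $\bar g_W$ is $2a_j\mathbb E[r\phi'(w_j^\top\tilde x)(x+\delta)]$. Use $\mathbb Er^2\le R$ and the inequality $\|\mathbb E[Yx]\|\le(\mathbb EY^2)^{1/2}$, valid for any scalar $Y$. For the second, the two networks differ on the attack ball by at most $C\sum_j|a_j|(|(w_j-w_j')^\top x|+D\|w_j-w_j'\|)$.

Let $\mathbb E_t$ denote expectation given the past. Put $\tau_t=\sum_{i<t}\eta_i$ and $N^t=\sum_{i<t}\eta_i(g^i-\bar g^i)$. Then
$$
\|W^t-W^0\|_F\le\sum_{i<t}\eta_i\|\bar g^i_W\|_F+\|N^t\|.\tag{8}
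$$

**Lemma 1.** *Let $\xi=0$, $\eta_t\le c/(d+h)$ and $\|a^\circ\|\le1$. Let $\nu$ be a stopping time such that, for $t<\nu$,*
$$
\|W^t-W^0\|_F\le1,\qquad R(a^\circ,W^t)\le v^2+1,\qquad E_t:=R(\omega^t)-R(a^\circ,W^t)\ge0 .
$$
*With $Q=\|a^0-a^\circ\|^2+(d+h)\sum_t\eta_t^2$, we have*
$$
\mathbb E\sum_{t<\nu}\eta_tE_t\le CQ,\qquad \mathbb E\sup_{t\le\nu}\|N^t\|^2\le CQ .
$$

*Proof.* Let $t<\nu$. On $\{\|x\|\le2\sqrt d\}$, (5) gives $\|g^t\|^2\le C(d+h)r^2$. The complement has probability at most $e^{-cd}$. By (5) and Cauchy–Schwarz, it contributes $o(1)$ to $\mathbb E_t\|g^t\|^2$. Therefore
$$
\mathbb E_t\|g^t\|^2\le C(d+h)(E_t+1).
$$
Projection does not increase the distance to $a^\circ$. By (6) and the bound on $\eta_t$,
$$
\mathbb E_t\|a^{t+1}-a^\circ\|^2\le\|a^t-a^\circ\|^2-\eta_tE_t+C(d+h)\eta_t^2.\tag{9}
$$
Summing proves the first claim. Doob's inequality gives
$$
\mathbb E\sup_{t\le\nu}\|N^t\|^2\le C\,\mathbb E\sum_{t<\nu}\big(\eta_tE_t+(d+h)\eta_t^2\big)\le CQ.\qquad\square
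$$

## B Proofs for networks below the critical width

We use two published results.

**Fact 1** (Vershynin, 2012, Theorem 5.62). Let $Z_1,\dots,Z_h$ be independent random unit vectors in $\mathbb R^N$, with $h\le N$ and $\mathbb EZ_jZ_j^\top=I/N$. Their Gram matrix $\mathcal G$ satisfies
$$
\mathbb E\|\mathcal G-I\|_{op}\le C\Big(\log h\cdot\mathbb E\max_j\sum_{l\ne j}\langle Z_j,Z_l\rangle^2\Big)^{1/2}.
$$

**Fact 2** (Tropp, 2012). For fixed $d_1\times d_2$ matrices $B_j$ and independent uniform signs $\varsigma_j$,
$$
\mathbb P\Big(\big\|\textstyle\sum_j\varsigma_jB_j\big\|_{op}\ge t\Big)\le(d_1+d_2)e^{-t^2/(2V)},
$$
where $V=\max(\|\sum_jB_jB_j^\top\|_{op},\|\sum_jB_j^\top B_j\|_{op})$.

### Proof of Proposition 1

For any admissible attack $\delta(x,y)$, Cauchy–Schwarz gives
$$
v\sqrt{R(\omega)}\ \ge\ v^2-\mathbb E[yf_\omega(x+\delta)].\tag{10}
$$
Fix $a\ne0$. The events on $W^0$ below do not depend on $a$.

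**Case 1.** Choose $\delta_0$ with $\|\delta_0\|_p\le\epsilon$ and $a^\top W\delta_0=\epsilon\|W^\top a\|_q$. Put $\delta=-\operatorname{sgn}(y)\delta_0$. The symmetry $(x,y)\mapsto(-x,-y)$ negates $x+\delta$, so the even part $\psi$ contributes nothing to (10). Thus
$$
\mathbb E[yf_\omega(x+\delta)]=a^\top W\theta_0-\epsilon\|W^\top a\|_q\,\mathbb E|y|.
$$
Take $\varrho=\min(1,D_0)/8$. With probability tending to 1, $\|W\theta_0\|\le\varrho+o(1)$ throughout the ball. Since $\mathbb E|y|\ge3/4$, (4) shows that the right side is at most $-D\|a\|/5$. This proves (3).

**Case 2.** Decompose the initial rows as $w_j^0=b_j\theta_0+u_j$, with $u_j\perp\theta_0$. Let $U$ have rows $u_j$, and put $n_j=\|u_j\|^2$. The signs of the $b_j$ are uniform and independent given $U$ and $(|b_j|)_j$. With probability tending to 1, all $n_j$ lie in $[1/2,2]$, and all $b_j$ and all entries of $U$ have absolute value at most $C\sqrt{\log d/d}$.

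*Step 1: the effect of a change of variance.* Let $X=\theta_0^\top x$, and let $Z$ be an independent standard normal. For $n\in[1/2,2]$ and $|s|\le1/4$, define
$$
\Lambda(s;b,n)=-\mathbb E\Big[y\,\psi\big(bX+\sqrt{n-s\operatorname{sgn}y}\;Z\big)\Big].
$$
Negating $(X,y,Z)$ shows that $\Lambda$ is odd in $s$. Negating $Z$ shows that it is even in $b$. With $V=n-s\operatorname{sgn}y$,
$$
\partial_s\Lambda=\mathbb E\Big[|y|\,Z\,\psi'(bX+\sqrt VZ)\big/(2\sqrt V)\Big].
$$
This derivative is jointly continuous in $(s,b,n)$, because the bounded function $\psi'$ is integrated against a Gaussian density. By (A1), it is positive at $b=0$. Compactness gives $\lambda>0$ such that $\partial_s\Lambda\ge\lambda$ for all small $|b|$.

Write $\Lambda_j=\Lambda(\cdot\,;b_j,n_j)$. Let $\gamma_0=c_1\epsilon/\sqrt{\log d}$ for a small constant $c_1$. For large $d$ we may define
$$
s_j=\Lambda_j^{-1}\big(b_j+\gamma_0a_j/\|a\|\big),\qquad s_j^0=\Lambda_j^{-1}(b_j).
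$$
Then
$$
\|s-s^0\|\le\gamma_0/\lambda,\qquad \max_j|s_j^0|\le C\sqrt{\log d/d}.
$$
Moreover, $s_j^0=\operatorname{sgn}(b_j)|s_j^0|$, and $|s_j^0|$ depends only on $(|b_j|,n_j)$.

*Step 2: one matrix realizes all the changes.* We seek a symmetric $S$ with $u_j^\top Su_j=s_j$ for every $j$. This is a version of the ellipsoid fitting problem (Saunderson et al., 2013; Bandeira et al., 2024), and we use its least-norm solution.

Let $K_{jl}=(u_j^\top u_l)^2$ and $\hat u_j=u_j/\|u_j\|$. On $\theta_0^\perp$, which has dimension $d'=d-1$, set
$$
Z_j=(1-1/d')^{-1/2}(\hat u_j\hat u_j^\top-I/d').
$$
These are unit vectors in the space of traceless symmetric matrices. They are isotropic there, since $\mathbb E(\hat u_j^\top A\hat u_j)^2=2\|A\|_F^2/(d'(d'+2))$ for every such matrix $A$. Also $\mathbb E\max_{j\ne l}\langle Z_j,Z_l\rangle^2\le C\log^2d/d^2$. As $h^*\le d^2$, Fact 1 gives
$$
\mathbb E\|\mathcal G-I\|_{op}\le C\sqrt{h\log^3d}\,/d\to0.
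$$
The matrix with entries $(\hat u_j^\top\hat u_l)^2$ equals $(1-1/d')\mathcal G+\mathbf 1\mathbf 1^\top/d'$. Hence $K\succeq I/8$ with probability tending to 1.

Define
$$
T_j=\sum_l(K^{-1})_{lj}u_lu_l^\top,\qquad S=\sum_js_jT_j,\qquad S^0=\sum_js_j^0T_j.
$$
Then $u_j^\top Su_j=s_j$ and $S\theta_0=0$. Moreover,
$$
\|S-S^0\|_F^2=(s-s^0)^\top K^{-1}(s-s^0)\le C\gamma_0^2.\tag{11}
$$
For every vector $e$,
$$
\sum_j\|T_je\|^2\le\|K^{-1}\|_{op}^2\sum_ln_l(u_l^\top e)^2\le C\|Ue\|^2.
$$
Condition on $U$ and $(|b_j|)_j$. Apply Fact 2 to $S^0$ and to each column $S^0e_i$, where $e_i$ is a coordinate vector. We have $\|U\|_{op}\le2+\sqrt{h/d}$ and $\|Ue_i\|^2\le Ch\log d/d$. So with probability tending to 1,
$$
\|S^0\|_{op}\le C\log d\,\Big(\frac1{\sqrt d}+\frac{\sqrt h}d\Big)=o(1),\qquad \max_i\|S^0e_i\|\le\frac{C\sqrt h\log^{3/2}d}{d}.\tag{12}
$$

*Step 3: the attack.* By (11) and (12), $\|S\|_{op}<1$. Put
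$$
\delta=\Big[\big(I-\operatorname{sgn}(y)S\big)^{1/2}-I\Big]x .
$$
The component of $x$ orthogonal to $\theta_0$ is independent of $(X,y)$. Given $(X,y)$, the variable $w_j^{0\top}(x+\delta)$ is therefore normal, with mean $b_jX$ and variance $n_j-s_j\operatorname{sgn}y$. Consequently,
$$
\mathbb E\big[y\,\phi(w_j^{0\top}(x+\delta))\big]=b_j-\Lambda_j(s_j)=-\gamma_0a_j/\|a\|.\tag{13}
$$

We next check the size of the attack. Since $|\sqrt{1+t}-1|\le|t|$ on $[-1,1]$, the coordinate $\delta_i$ is, given $y$, a centered normal with standard deviation at most $\|Se_i\|$. Outside an event of probability $2d^{-7}$, we have $|\delta_i|\le4\sqrt{\log d}\,\|Se_i\|$ for all $i$. Using $p\ge2$, (11) and (12), we then get
$$
\|\delta\|_p\le4\sqrt{\log d}\,\Big(d^{1/p}\max_i\|S^0e_i\|+\|S-S^0\|_F\Big)\le C\epsilon\sqrt{\frac{h\log^4d}{h^*}}+Cc_1\epsilon\le\epsilon .
$$
Let $\delta'=\delta\,\mathbf 1\{\|\delta\|_p\le\epsilon\}$, which is admissible. By Hölder's inequality, replacing $\delta$ by $\delta'$ changes each expectation in (13) by $O(d^{-7/2})$. The vector of these changes has norm $O(d^{-5/2})$. This is $o(\gamma_0)$, because $\epsilon\ge D_0/\sqrt d$.

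Finally, $\mathbb E(e^\top(x+\delta'))^2\le4\|e\|^2$ for every $e$. So replacing $W^0$ by $W$ changes the vector of expectations by at most $C\|W-W^0\|_F$. For $\varrho=c\gamma_0$, we obtain
$$
\mathbb E[yf_{a,W}(x+\delta')]\le-\gamma_0\|a\|/2 .
$$
Together with (10), this proves (3). $\square$

### Proof of Theorem 2

Condition on (3), and let $\nu$ be the first time that $\|W^t-W^0\|_F>\varrho$. Apply Lemma 1 with $a^\circ=0$. For $t<\nu$,
$$
E_t=\big(\sqrt{R(\omega^t)}-v\big)\big(\sqrt{R(\omega^t)}+v\big)\ge\gamma\|a^t\|\sqrt{R(\omega^t)}.
$$
By (7), $\|\bar g_W^t\|_F\le CDE_t/\gamma$. Now (8), Lemma 1 and Markov's inequality give
$$
\mathbb P(\nu<\infty)\le\frac{CDQ}{\gamma\varrho}+\frac{CQ}{\varrho^2}\le\frac{C'DQ}{\gamma\varrho}.
$$
On $\{\nu=\infty\}$, (3) gives $R(\omega^t)\ge v^2$ for all $t$. This proves the general statement.

Under (2), $Q\le C/d$. The bound then tends to zero in case 1. In case 2 we may pass to subsequences and assume $h\ge cd$, since otherwise case 1 applies. Then $D/\log^2d\to\infty$. As $\epsilon^2\ge D^2/d$, the bound is at most $C\log d/D\to0$.

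On $\{\nu=\infty\}$, (9) and supermartingale convergence show that, almost surely, $\|a^t\|$ converges and $\sum_t\eta_t\|a^t\|<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. $\square$

## C Proof for networks above the critical width

*Proof of Theorem 3.* Put $a^\circ=(d/h)W^0\theta^*$. With probability tending to 1, $\|a^\circ\|^2\le8d/h$, so $D\|a^\circ\|\to0$. Let $f^\circ=f_{a^\circ,W^0}$.

We first average over $W^0$ without conditioning. Since $\psi$ is even, $\mathbb E_{W^0}f^\circ(x)=\theta^{*\top}x$ for every $x$. The variance is at most $C\|x\|^2/h$.

For the increments, we use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The latter states that, for $L$-Lipschitz maps $\varphi_j$ vanishing at zero and a bounded set of vectors $t$,
$$
\mathbb E\sup_t\Big|\sum_j\varsigma_j\varphi_j(t_j)\Big|^2\le4L^2\,\mathbb E\sup_t\Big|\sum_j\varsigma_jt_j\Big|^2.
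$$
Taking $t_j=(w_j^{0\top}\theta^*)(w_j^{0\top}\delta)$ gives, for each $x$,
$$
\mathbb E_{W^0}\sup_{\|\delta\|\le D}\big|f^\circ(x+\delta)-f^\circ(x)-\theta^{*\top}\delta\big|^2\le\frac{Cd^2D^2}{h^2}\,\mathbb E\Big\|\sum_j\varsigma_j(w_j^{0\top}\theta^*)w_j^0\Big\|^2\le\frac{Ch^*}h .
$$
Integrate over $x$ and use Markov's inequality. This shows $\sqrt{R(a^\circ,W^0)}\le\sqrt{R^*}+o_P(1)$. We may assume $\zeta\le1$. By (7), with probability tending to 1,
$$
R(a^\circ,W)\le R^*+\zeta/2\qquad\text{whenever }\|W-W^0\|_F\le1 .
$$

Let $\nu$ be the first time that $R(\omega^t)\le R^*+\zeta$, or $\|W^t-W^0\|_F>1$, or $t=T$. For $t<\nu$, we have $E_t\ge c\zeta(1+R(\omega^t))$. Lemma 1 applies with $Q\le Cd/h$, so
$$
\mathbb E\sum_{t<\nu}\eta_t\big(1+R(\omega^t)\big)\le\frac{Cd}{\zeta h}.
$$
Since $\tau_T\ge\eta T^{1/3}$, it follows that $\mathbb P(\nu=T)\to0$. By (7) and (8),
$$
\mathbb E\|W^\nu-W^0\|_F\le\frac{CDd}{\zeta h}+C\sqrt{d/h}\to0 .
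$$
Hence, with probability tending to 1, the process stops because $R(\omega^\nu)\le R^*+\zeta$. $\square$

## D Proofs for the surrogate attack

Write $F=R_\xi$. Note that $F\ge0$ and $F(0,W)=v^2$.

### Proof of Proposition 4

Assume $a\ne0$, and let $\theta$ attain $R^*_\kappa$. We move every row along $\theta$, as in the perceptron-type argument of Brutzkus et al. (2018). For $s\in(0,1)$, put
$$
\omega_s=\Big((1-s)a,\ \ W+\frac s{1-s}\,\frac{a\theta^\top}{\|a\|^2}\Big).
$$
All slopes of $\phi$ lie in $[1-\kappa,1+\kappa]$. So for every $x'$,
$$
f_{\omega_s}(x')=(1-s)f_\omega(x')+s\chi\,\theta^\top x',
$$
where $\chi=\chi(s,x')\in[1-\kappa,1+\kappa]$ is an average of slopes with weights $a_j^2/\|a\|^2$. For admissible $\delta$,
$$
|\chi\theta^\top(x+\delta)-y|\le|y-\theta^\top x|+\kappa|\theta^\top x|+(1+\kappa)\epsilon\|\theta\|_q .
$$
Convexity of the square and nonnegativity of the penalty give $F(\omega_s)\le(1-s)F(\omega)+sR^*_\kappa$. As $s\to0$,
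$$
\|\omega_s-\omega\|/s\to\big(\|a\|^2+\|\theta\|^2/\|a\|^2\big)^{1/2}\le3/\|a\|.\qquad\square
$$

### Proof of Theorem 5

*Step 1: descent is available at the initialization.* Since $\psi$ is even, $\mathbb E[yf_\omega(x)]=a^\top W\theta_0$. Taking $\delta=0$ in (1) therefore gives
$$
F(\omega)\ge v^2-2\|a\|\|W\|_F.\tag{14}
$$

Let $b=W^0\theta_0$. With probability tending to 1, $\|b\|\ge1/d$. For $a=sb/\|b\|$, the network $f=f_{a,W^0}$ satisfies
$$
\mathbb E(f(x)-y)^2\le v^2-2s/d+8hs^2,\qquad |f(x+\delta)-f(x)|\le\lambda\|\delta\|_p/\epsilon,
$$
where $\lambda=3s\sqrt{hd}$. If $\lambda^2<\xi$, then $\max_{t\ge0}\{(|r|+\lambda t)^2-\xi t^2\}=r^2/(1-\lambda^2/\xi)$. So for $\lambda^2\le\xi/2$,
$$
F(a,W^0)\le v^2-2s/d+Cs^2hd/\xi .
$$
Choosing $s=c\xi/(hd^2)$ gives a vector $a^\circ$ in the unit ball with
$$
F(a^\circ,W^0)\le v^2-\Delta,\qquad\Delta=c\xi/(hd^3).\tag{15}
$$
This is the only place where $\xi>0$ is needed.

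*Step 2: an approximate descent inequality.* For $B\ge1$, let $\mathcal C_B=\{\|a\|\le1,\ \|W\|_F\le B\}$. By (5), on this set $F$ is $G(B)$-Lipschitz and $\mathbb E\|g\|^2\le G(B)^2$, with $G(B)=CdB^2$.

The Hessian of $f_\omega(x')$ in $\omega$ has norm at most $C(\|x'\|+\|x'\|^2)$. Taylor's formula, with the attack for $\omega$ held fixed, gives
$$
F(\omega')\ge F(\omega)+\langle\bar g,\omega'-\omega\rangle-\tfrac12\rho(B)\|\omega'-\omega\|^2\quad\text{on }\mathcal C_B,\tag{16}
$$
where $\rho(B)=CBd^{3/2}$.

Define, in order,
$$
G_1=G(3\sqrt h),\quad \varrho_1=\frac\Delta{4G_1},\quad \tau^\circ=\frac{\varrho_1}{4G_1},\quad \beta=\frac{\tau^\circ\Delta^2}{256},\quad B=\frac{d\sqrt h}{\beta\zeta^2},
$$
$$
\bar\tau=\frac{dB^2}{\beta^2\zeta^2},\quad \iota=\frac1{\bar\tau},\quad G=G(2B),\quad \mu=\min\Big(\frac1{2\rho(2B)},\frac\iota{2G^2}\Big).
$$
For large $d$, each of these numbers and its inverse is bounded by a fixed power of $P$.

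Let $\nu$ be the first time that $F(\omega^t)\le R^*_\kappa+\zeta$, or $\|W^t\|_F>B$, or $\tau_t\ge\bar\tau$. If $k$ is large, then $\nu\le T$. We will exclude the last two reasons for stopping.

Following Davis and Drusvyatskiy (2019), we use the Moreau envelope
$$
F_\mu(\omega)=\min_{\omega'\in\mathcal C_{2B}}\Big\{F(\omega')+\frac{\|\omega'-\omega\|^2}{2\mu}\Big\}.
$$
For $t<\nu$, let $\hat\omega^t=(\hat a^t,\hat W^t)$ attain this minimum at $\omega^t$, and put $m^t=(\omega^t-\hat\omega^t)/\mu$. The Lipschitz bound gives $\|m^t\|\le2G$. Hence
$$
\|\hat\omega^t-\omega^t\|\le\iota,\qquad F(\omega^t)-\iota\le F(\hat\omega^t)\le F_\mu(\omega^t)\le F(\omega^t).
$$
The constraint on $W$ is inactive at $\hat\omega^t$, so minimality gives $\|m^t\|\ge|\nabla F|(\hat\omega^t)$. Minimality also gives $F(\omega^t)-F(\hat\omega^t)\ge\mu\|m^t\|^2/2$. Combined with (16), this yields $\langle\bar g^t,m^t\rangle\ge\|m^t\|^2/4$.

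Using $\hat\omega^t$ as a candidate at the next iterate, and the nonexpansiveness of the projection, we get
$$
F_\mu(\omega^{t+1})\le F_\mu(\omega^t)-\eta_t\langle g^t,m^t\rangle+\eta_t^2\|g^t\|^2/(2\mu).
$$

Let $r_t,y_t$ be the residual and label at step $t$, and put $Y_t=\|a^t\|(\sqrt h|r_t|+y_t^2)$. Consider
$$
\|N^t\|,\quad \Big|\sum_{i<t}\eta_i\langle g^i-\bar g^i,m^i\rangle\Big|,\quad \Big|\sum_{i<t}\eta_i(Y_i-\mathbb E_iY_i)\Big|,\quad \sum_{i<t}\eta_i^2\Big(\frac{\|g^i\|^2}\mu+y_i^4\Big).
$$
Before $\nu$, all the relevant conditional moments are bounded by fixed powers of $P$, while $\sum_t\eta_t^2\le4P^{-2k}$. Take $k$ large enough that, in particular, $\eta\le\iota$. By Doob's and Markov's inequalities, with probability at least $1-1/d$ all four quantities are at most $\iota$ for every $t\le\nu$. We work on this event. Then
$$
F_\mu(\omega^t)\le F_\mu(\omega^s)-\frac14\sum_{i=s}^{t-1}\eta_i\|m^i\|^2+3\iota\qquad(s\le t\le\nu).\tag{17}
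$$

*Step 3: the iterates leave the null model.* Let $t_1$ be the first time that $\tau_t\ge\tau^\circ$. Induction using (8) gives
$$
\|W^t-W^0\|_F\le G_1(\tau^\circ+\iota)+\iota\le\varrho_1/2\qquad(t\le t_1\wedge\nu).
$$
For $t<t_1\wedge\nu$, (15) then gives $F(a^\circ,\hat W^t)\le v^2-3\Delta/4$.

If $F_\mu(\omega^t)>v^2-\Delta/8$ at such a time, then $F(\hat\omega^t)\ge v^2-\Delta/4$. Convexity in $a$ and $\|a^\circ-\hat a^t\|\le2$ give $\|m^t\|\ge\Delta/4$. So, if $\nu\ge t_1$, either $F_\mu$ is at most $v^2-\Delta/8$ at some time before $t_1$, or
$$
\frac14\sum_{t<t_1}\eta_t\|m^t\|^2\ge\frac{\tau^\circ\Delta^2}{64}=4\beta .
$$
In both cases, (17) and $F_\mu(\omega^0)\le v^2$ give $F(\omega^t)\le v^2-2\beta$ for $t_1\le t<\nu$. By (14),
$$
\|a^t\|\ge\beta/B\qquad(t_1\le t<\nu).\tag{18}
$$

*Step 4: time does not run out.* For $t<\nu$, Proposition 4 at $\hat\omega^t$ gives $\|m^t\|\ge\zeta(\|a^t\|-\iota)/6$. Since $F_\mu\ge0$, (17) implies
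$$
\sum_{t<\nu}\eta_t\|a^t\|^2\le C/\zeta^2.
$$
Together with (18), this gives, for large $d$,
$$
\tau_\nu\le1+\frac{CB^2}{\beta^2\zeta^2}<\bar\tau,\qquad \sum_{t<\nu}\eta_t\|a^t\|\le\frac{CB}{\beta\zeta^2}.\tag{19}
$$

*Step 5: the first layer stays bounded.* Put $I_t=\|W^t\|_F^2-\|a^t\|^2$. At each step, with $z_j=w_j^\top\tilde x$,
$$
\langle W,g_W\rangle-\langle a,g_a\rangle=2r\sum_ja_j\big(z_j\psi'(z_j)-\psi(z_j)\big).
$$
By (A2), this is at most $C\sqrt h\|a\||r|$ in absolute value. Also $-2\langle a,g_a\rangle=-4r(r+y)\le y^2$. So the projection reduces $\|a\|^2$ by at most
$$
(\|a^t\|^2+\eta_ty_t^2-1)_++\eta_t^2\|g^t\|^2\le2\eta_t\|a^t\|y_t^2+\eta_t^2(y_t^4+\|g^t\|^2).
$$
The last inequality follows by separating the cases $\|a^t\|\ge1/2$ and $\|a^t\|<1/2$. Therefore
$$
I_{t+1}-I_t\le C\eta_tY_t+C\eta_t^2(y_t^4+\|g^t\|^2).
$$
For $t<\nu$, (17) gives $\mathbb E_tr_t^2\le F(\omega^t)+\xi\le C$. Hence $\mathbb E_tY_t\le C\sqrt h\|a^t\|$. Summing and using (19),
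$$
\|W^\nu\|_F^2\le2h+2+\frac{C\sqrt hB}{\beta\zeta^2}=2h+2+\frac{CB^2}d<B^2 .
$$

The only remaining reason for stopping is $F(\omega^\nu)\le R^*_\kappa+\zeta$. Since $R\le F+\xi$, the theorem follows. $\square$

## E Proof for saturating networks

*Proof of Theorem 6.* We have $h\le d/M^2=o(d)$, so (4) holds. By duality, for $\|W-W^0\|_F\le1/d$, the set $\{W\delta:\|\delta\|_p\le\epsilon\}$ contains the Euclidean ball of radius $D/2$.

Call $(x,y)$ *typical* if $\|W^0x\|\le D/8$, $\|x\|\le2\sqrt d$ and $|y|\le\sqrt d$. Since $\sqrt h=o(D)$ and $D^2\le d$, Gaussian concentration bounds the probability of an atypical sample by $Ce^{-cD^2}\le Ce^{-cM^2}$. So all $n$ training samples are typical with probability tending to 1.

For a typical sample and $\|W-W^0\|_F\le1/d$, we have $\|Wx\|\le D/4$. The attack can therefore send $W(x+\delta)$ to any point of $[-M/4,M/4]^h$.

Let $\ell(u)=(H(\tanh u)-y)^2$ on $\mathbb R^h$, and put $L=C\Gamma^2\sqrt d$. The Hessian of $\ell$ has norm at most $L$. Clipping $u$ to the cube changes $\ell$ by at most $2L\sqrt he^{-M/2}$. So the exact attack reaches a point $u^*$ with
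$$
\ell(u^*)\ge\sup_{\mathbb R^h}\ell-2L\sqrt he^{-M/2}.
$$
A gradient ascent step of size $1/L$ shows that $\|\nabla\ell(u^*)\|^2\le2L(\sup\ell-\ell(u^*))$. The gradient in $W$ is $\nabla\ell(u^*)\tilde x^\top$, so its Frobenius norm is at most $Cd^2\Gamma^2e^{-M/4}$. By induction, for all $t\le T$,
$$
\|W^t-W^0\|_F\le Cd^2e^{-M/10}\le1/d .
$$

At each of these iterates, the attack can send every typical test input to $W^t(x+\delta)=0$. The prediction is then the constant $H(0)$. The typical event is invariant under $(x,y)\mapsto(-x,-y)$, so the risk is at least
$$
\mathbb E\big[(y-H(0))^2\mathbf 1_{\rm typical}\big]\ge\mathbb E\big[y^2\mathbf 1_{\rm typical}\big]=v^2-o(1).\qquad\square
$$
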